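# PENALIZATION OF QUASILINEAR DIRICHLET CONTROL PROBLEMS AND THE LOSS OF THE CONTROL COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Dirichlet control problems with bound constraints and an $L^2$ control cost, and their Robin penalization, for equations $-\operatorname{div}\nabla G(\nabla y)+a(x,y)=0$ in Lipschitz domains. The integrand $G$ is elliptic with $p$-growth and is asymptotic at infinity to an even homogeneous function $H$, smooth away from the origin. If $H$ is not a quadratic form, control and state decouple: the penalized optimal controls tend to a constant, while their states minimize in the limit the functional without control cost. If $D^2G$ tends to a constant matrix at a square-Dini rate, the problem has a solution in $L^2$ and the penalization converges to it along subsequences. An example shows that this rate is sharp on the logarithmic scale.

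**Mathematics Subject Classification.** 49J20, 49J45, 49M30, 35J62, 35J92.

**Keywords and phrases.** Dirichlet optimal control, Robin penalization, quasilinear equations, relaxation, boundary layers.

## 1. INTRODUCTION

We consider the boundary control problem

$$(P)\ \begin{cases}\text{Min } J(u)=\displaystyle\int_\Omega L(x,y_u)\,dx+\frac N2\int_\Gamma u^2\,d\sigma\\ u\in U_{ad}=\{u\in L^2(\Gamma):\alpha\le u\le\beta\ \text{a.e.}\},\\ -\operatorname{div}A(\nabla y_u)+a(x,y_u)=0\ \text{in }\Omega,\quad y_u=u\ \text{on }\Gamma.\end{cases}$$

Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded Lipschitz domain with boundary $\Gamma$, $N>0$, $-\infty<\alpha<\beta<\infty$, and $A=\nabla G$ for a convex function $G$. A priori $y_u$ is defined only when $u$ is the trace of a function of finite energy, and (P) is understood over such controls. The penalized problem

$$(P_\varepsilon)\ \begin{cases}\text{Min } J_\varepsilon(u)=\displaystyle\int_\Omega L(x,y_{\varepsilon,u})\,dx+\frac N2\int_\Gamma u^2\,d\sigma\\ u\in U_{ad},\\ -\operatorname{div}A(\nabla y_{\varepsilon,u})+a(x,y_{\varepsilon,u})=0\ \text{in }\Omega,\quad \varepsilon A(\nabla y_{\varepsilon,u})\cdot\nu+y_{\varepsilon,u}=u\ \text{on }\Gamma\end{cases}$$

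makes sense on all of $U_{ad}$ and has a solution $\bar u_\varepsilon$.

For $A(\xi)=\xi$ in a convex polygon, Casas, Mateos and Raymond [6] proved that local solutions of (P) satisfying a second order condition are approximated by local solutions of $(P_\varepsilon)$ at an algebraic rate. We ask for which principal parts this formulation and its approximation work. Under the assumptions of Section 2, the answer depends on the behavior of $G$ at infinity.

Suppose that $G$ is asymptotic to an even homogeneous function that is not a quadratic form. This covers the $p$-Laplacian for every $p\ne2$, and also some smooth uniformly elliptic equations. We show that every reachable state can be approximated with controls arbitrarily close in $L^2(\Gamma)$ to any prescribed admissible control. So the term $\frac N2\int_\Gamma u^2$ has no effect on the limit state. For instance, if $\alpha\le0\le\beta$ and $L=(y-y_d)^2$ with $y_d$ reachable, then

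$$\bar u_\varepsilon\to0\ \text{ in }L^2(\Gamma)\qquad\text{and}\qquad y_{\varepsilon,\bar u_\varepsilon}\to y_d\ \text{ in }L^2(\Omega),$$

however large $N$ is.

Suppose instead that $D^2G(\xi)=Q+O((\log|\xi|)^{-s})$, with $Q$ positive definite and $s>1/2$. Then the state map extends to a weakly continuous map on $U_{ad}$, the extended problem has a solution, and the penalization converges. For $s=1/2$ even strong continuity of the state map can fail.

Robin penalization of Dirichlet controls was used in [12] for the Navier–Stokes equations and in [4] for linear equations. Problem (P) for semilinear equations is analyzed in [6,7]. In all these works the principal part is linear. For the control of quasilinear equations we refer to [5,17]. We know of no earlier result on (P), or on the limit of $(P_\varepsilon)$, when $A$ is nonlinear.

The closest earlier work belongs to potential theory. Wolff [19] ($p>2$) and Lewis [14] ($p<2$) found positive bounded $p$-harmonic functions in a half-plane whose boundary values vanish almost everywhere. Llorente, Manfredi and Wu [16] obtained Lebesgue null sets of full $p$-harmonic measure. Akman, Lewis and Vogel treated the disk [1] and domains with flat boundaries [2]. From Wolff we take the basic idea: find a periodic boundary layer whose boundary mean differs from its limit at infinity, and use it on many scales.

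The key new point is that such a layer exists, as a supersolution, in every direction and for every nonlinear homogeneous equation of our class (Lemma A.2). It can also be localized at every point and every small scale of a Lipschitz boundary (Lemma 4.1). The square-Dini threshold has a linear analogue in the work of Fabes, Jerison and Kenig [10], where it concerns the dependence of the coefficients on $x$.

## 2. ASSUMPTIONS AND MAIN RESULTS

The following hypotheses are in force throughout.

- **(A1)** $G\in C^1(\mathbb R^n)\cap C^2(\mathbb R^n\setminus\{0\})$, $G(0)=0$ and $\nabla G(0)=0$. For some $1<p<\infty$, $0\le\kappa\le1$ and $c_1,c_2>0$,
$$c_1(\kappa+|\xi|)^{p-2}I\le D^2G(\xi)\le c_2(\kappa+|\xi|)^{p-2}I\quad\text{for }\xi\ne0.\tag{2.1}$$
The limit $H(\xi)=\lim_{t\to\infty}t^{-p}G(t\xi)$ exists, is even, and is $C^\infty$ away from the origin.
- **(A2)** $a$ is a Carathéodory function, nondecreasing in $y$, and bounded on $\Omega\times[-M,M]$ for every $M$.
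- **(A3)** $L$ is a Carathéodory function with $L(\cdot,0)\in L^1(\Omega)$. For every $M$ there is $\Psi_M\in L^2(\Omega)$ such that $|L(x,y_1)-L(x,y_2)|\le\Psi_M(x)|y_1-y_2|$ for $|y_1|,|y_2|\le M$.

The function $H$ is homogeneous of degree $p$ and satisfies (2.1) with $\kappa=0$. We set

$$U_{ad}^0=U_{ad}\cap W^{1-1/p,p}(\Gamma),\qquad u_0=\operatorname{Proj}_{[\alpha,\beta]}(0),\qquad F(y)=\int_\Omega L(x,y)\,dx,$$

and we denote by $Y$ the closure in $L^2(\Omega)$ of $\{y_u:u\in U_{ad}^0\}$. Thus $\min_YF$ is the value of (P) for $N=0$.

**Theorem 2.1.** *Suppose that $H$ is not a quadratic form.*

*(a) For every $u\in U_{ad}$ and every $y\in Y$ there are Lipschitz controls $u_\varepsilon\in U_{ad}$ such that, as $\varepsilon\to0$,*
$$u_\varepsilon\to u\ \text{in }L^2(\Gamma),\qquad y_{u_\varepsilon}\to y\ \text{ and }\ y_{\varepsilon,u_\varepsilon}\to y\ \text{in }L^2(\Omega).$$

*(b) We have*
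$$\lim_{\varepsilon\to0}\min(P_\varepsilon)=\inf(P)=\min_YF+\frac N2u_0^2\,\sigma(\Gamma).$$
*Global solutions $\bar u_\varepsilon$ of $(P_\varepsilon)$ converge to $u_0$ in $L^2(\Gamma)$. Their states are relatively compact in $L^2(\Omega)$, and every limit point minimizes $F$ on $Y$.*

*(c) No control other than $u_0$ solves (P). No continuous control other than $u_0$ is a local solution of (P) in the sense of $L^\infty(\Gamma)$.*

*(d) If $\Omega$ is convex and $a=0$, there is $\gamma>0$ such that, for small $\varepsilon$,*
$$\frac N2\|\bar u_\varepsilon-u_0\|_{L^2(\Gamma)}^2\le\min(P_\varepsilon)-\inf(P)\le C\varepsilon^\gamma.$$
*If in addition $u_0$ does not solve (P), the left-hand side is at least $c\,\varepsilon$ with $c>0$.*

By (a), the closure of the graph of $u\mapsto y_u$ is the whole product $U_{ad}\times Y$. The next theorem describes the opposite situation.

**Theorem 2.2.** *Suppose that $p=2$ and that there are a matrix $Q$ and a bounded nonincreasing function $\omega$ with*
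$$|D^2G(\xi)-Q|\le\omega(|\xi|),\qquad\int_1^\infty\omega(r)^2\,\frac{dr}r<\infty.\tag{2.2}$$
*Then $u\mapsto y_u$ has a unique extension to $U_{ad}$ that is continuous from the weak topology of $L^2(\Gamma)$ into $L^2(\Omega)$. With this extension (P) has a solution, and $\min(P_\varepsilon)\to\min(P)$. Every sequence of global solutions $\bar u_\varepsilon$, with $\varepsilon\to0$, has a subsequence converging strongly in $L^2(\Gamma)$ to a solution of (P).*

Theorem 2.1 rests on the fact that the state is almost determined by the values of the control on a set of small measure. We write $d(x)=\operatorname{dist}(x,\Gamma)$ and $\Omega_\delta=\{x\in\Omega:d(x)\ge\delta\}$. For $\varepsilon=0$ we put $y_{0,u}=y_u$, and it is then understood that $u\in W^{1-1/p,p}(\Gamma)$.

**Theorem 2.3.** *Suppose that $H$ is not a quadratic form, and let $M>0$. There are $m,C,\delta_0>0$ with the following property. Let $v$ solve $-\operatorname{div}A(\nabla v)+a(x,v)=0$ in $\Omega$, with $|v|\le M$ and $|\nabla v|\le\Lambda$, where $\Lambda\ge1$. For every $0<\delta\le\delta_0$ there is a compact set $E\subset\Gamma$ with $\sigma(E)\le C\delta$ such that*
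$$\|y_{\varepsilon,u}-v\|_{L^\infty(\Omega_\delta)}\le\|u-v\|_{L^\infty(E)}+\delta+C\varepsilon(\Lambda\delta^{-m})^{p-1}\tag{2.3}$$
*whenever $0\le\varepsilon\le1$ and $\|u\|_{L^\infty(\Gamma)}\le M$.*

**Remark 2.4.** If $G$ is homogeneous, Theorems 2.1 and 2.2 cover all cases: decoupling occurs if and only if $A$ is nonlinear. Theorem 2.1 also applies to $G=(1+|\xi|^2)^{p/2}-1$ for $p\ne2$, and to the smooth uniformly convex function $\frac12|\xi|^2+c\,\xi_1^4/(1+|\xi|^2)$ for small $c\ne0$. Theorem 2.2 applies to $\frac12|\xi|^2+(1+|\xi|^2)^{q/2}-1$ for $1\le q<2$. We do not classify the integrands for which $H$ is quadratic but (2.2) fails, and the exponents $m$ and $\gamma$ are not explicit.

Section 3 collects the facts we need on the state equations. Theorems 2.3, 2.1 and 2.2 are proved in Sections 4, 5 and 6, respectively. Section 7 shows that (2.2) is sharp on the logarithmic scale. The boundary layers are built in Appendix A.

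## 3. STATE EQUATION

Solutions, subsolutions and supersolutions of
$$-\operatorname{div}A(\nabla y)+a(x,y)=0\tag{3.1}$$
are meant in the weak sense. Since $A$ is strictly monotone and $a$ is nondecreasing, the comparison principle holds, and adding a positive constant preserves supersolutions. The minimum of two bounded supersolutions $y_1,y_2$ is a supersolution. To see this, test their inequalities with $\phi\theta$ and $\phi(1-\theta)$, where $\theta=\min\{1,k(y_2-y_1)^+\}$, add them, and let $k\to\infty$.

The change $y\mapsto-y$ leads to an equation satisfying (A1) and (A2) with the same $H$. So every statement on supersolutions has a counterpart for subsolutions.

We use two classical regularity results. Let $G$ satisfy (2.1), and let $|y|\le M$ and $|\operatorname{div}A(\nabla y)|\le M$ in an open set.

- **(R1)** ([18]) The function $y$ is locally $C^{1,\theta}$ for some $\theta>0$. The bounds depend only on $n,p,c_1,c_2,M$ and the distance to the boundary.
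- **(R2)** ([13], Chap. 4) On a part of the boundary with a uniform exterior cone and Lipschitz Dirichlet data, $y$ is Hölder continuous up to the boundary. The bounds depend only on the same constants, the cone and the Lipschitz constant.

For $t\ge1$ put $A_t(\xi)=t^{1-p}A(t\xi)$. Its potential satisfies (2.1) with $\kappa/t$ in place of $\kappa$. By convexity, $A_t\to\nabla H$ locally uniformly as $t\to\infty$. Rescaling (R1), we see that a solution of $\operatorname{div}A(\nabla y)=0$ in $\Omega$ with $|y|\le M$ satisfies
$$|\nabla y|\le C/d.\tag{3.2}$$

The weak form of the penalized equation is
$$\int_\Omega\big(A(\nabla y)\cdot\nabla\phi+a(x,y)\phi\big)dx+\frac1\varepsilon\int_\Gamma(y-u)\phi\,d\sigma=0,\tag{3.3}$$
where $y$ and the test functions $\phi$ belong to $W^{1,p}(\Omega)$ and have traces in $L^2(\Gamma)$.

**Lemma 3.1.** *Let $Z$ be a supersolution of (3.1) with $|\nabla Z|\le\Lambda$, $\Lambda\ge1$, and let $u\le Z$ on $\Gamma$. If $y$ solves (3.3) and $a(\cdot,y)$ is bounded, then $y\le Z+C\varepsilon\Lambda^{p-1}$, where $C$ depends only on $\Omega$ and $G$.*

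*Proof.* Let $0\le\phi\in W^{1,p}(\Omega)$ and test the inequality for $Z$ with $\phi\min\{d/t,1\}$. In a Lipschitz domain, $\limsup_{t\to0}t^{-1}\int_{\{d<t\}}\phi\le C\int_\Gamma\phi$. Hence
$$\int_\Omega\big(A(\nabla Z)\cdot\nabla\phi+a(x,Z)\phi\big)dx\ge-C\Lambda^{p-1}\int_\Gamma\phi\,d\sigma.$$
Subtract this from (3.3) with $\phi=(y-Z-C\varepsilon\Lambda^{p-1})^+$. We get $\int_\Omega(A(\nabla y)-A(\nabla Z))\cdot\nabla\phi+\varepsilon^{-1}\int_\Gamma\phi^2\le0$, so $\phi=0$. □

**Lemma 3.2.** *For $0\le\varepsilon\le1$ and $u\in L^\infty(\Gamma)$ there is a unique state $y_{\varepsilon,u}\in W^{1,p}(\Omega)\cap L^\infty(\Omega)$, and*
$$\|y_{\varepsilon,u}\|_{L^\infty(\Omega)}\le\|u\|_{L^\infty(\Gamma)}+C,\qquad\|y_u-y_{u'}\|_{L^\infty(\Omega)}\le\|u-u'\|_{L^\infty(\Gamma)}.\tag{3.4}$$
*For $\varepsilon>0$, problem $(P_\varepsilon)$ has a solution.*

*Proof.* Truncate $a$ at a large value of $|y|$ and minimize the convex energy associated with the equation. The map $s\mapsto A(se_1)\cdot e_1$ is a homeomorphism of $\mathbb R$. So there is a Lipschitz function $b=b(x_1)\ge0$ on $\Omega$ with $-\operatorname{div}A(\nabla b)=\|a(\cdot,0)\|_\infty$. Apply Lemma 3.1, or the comparison principle if $\varepsilon=0$, with $Z=b+\|u\|_\infty$, and argue in the same way from below. This gives the first bound and shows that the truncation is inactive. Uniqueness and the second bound follow from monotonicity.

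Let $\varepsilon>0$ and $u_j\rightharpoonup u$ in $U_{ad}$. The states are bounded in $W^{1,p}(\Omega)\cap L^\infty(\Omega)$ and, by (R1), relatively compact in $C^1_{loc}(\Omega)$. So we can pass to the limit in (3.3), and $J_\varepsilon$ is weakly lower semicontinuous. □

**Lemma 3.3.** *For $g\in C(\Gamma)$ and $\eta>0$ there is a solution $v$ of (3.1), Lipschitz on $\overline\Omega$, with $|v-g|\le\eta$ on $\Gamma$.*

*Proof.* We may assume that $g$ is Lipschitz on $\mathbb R^n$. Extend $a$ by zero and solve (3.1) in $\Omega^\tau=\{x:\operatorname{dist}(x,\Omega)<\tau\}$ with datum $g$. For small $\tau$ these sets inherit the exterior cones of $\Omega$, and every point of $\Gamma$ is within $C\tau$ of $\partial\Omega^\tau$. By (R2) the solutions tend to $g$ uniformly on $\Gamma$. By (R1) each of them is Lipschitz on $\overline\Omega$. □

**Lemma 3.4.** *The set $\{y_{\varepsilon,u}:0\le\varepsilon\le1,\ u\in U_{ad}\}$ is relatively compact in $L^2(\Omega)$. The Dirichlet states of Lipschitz admissible controls are dense in $Y$. As $\varepsilon\to0$, the distance in $L^2(\Omega)$ from $y_{\varepsilon,u}$ to $Y$ tends to zero uniformly in $u\in U_{ad}$.*

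*Proof.* Compactness follows from (3.4) and (R1). Any $u\in U_{ad}^0$ is a weak limit in $W^{1-1/p,p}(\Gamma)$ of Lipschitz admissible controls. Their states are bounded in $W^{1,p}(\Omega)$, and by (R1) every limit point solves (3.1) with trace $u$. This gives the density.

Let $v$ be given by Lemma 3.3 for $g=\beta$. Lemma 3.1 with $Z=v+\eta$ yields $y_{\varepsilon,u}\le\beta+3\eta$ on $\Gamma$ for small $\varepsilon$, uniformly in $u$. Likewise $y_{\varepsilon,u}\ge\alpha-3\eta$ on $\Gamma$. By (3.4), $y_{\varepsilon,u}$ is within $3\eta$ of the Dirichlet state of $\operatorname{Proj}_{[\alpha,\beta]}(y_{\varepsilon,u}|_\Gamma)\in U_{ad}^0$. □

## 4. CONTROL FROM SETS OF SMALL MEASURE

In this section and the next, $H$ is not a quadratic form. Given open sets $V\Subset U$ and a function $w$, we write
$$\widehat w=w\ \text{ in }V,\qquad\widehat w=\min\{w,0\}\ \text{ in }U\setminus V,\qquad\widehat w=0\ \text{ outside }U.$$
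The next lemma, proved in Appendix A, provides a local correction that raises the boundary mean of a supersolution.

**Lemma 4.1.** *There is $c_*\in(0,1)$ with the following property. Let $x_0\in\Gamma$, $0<r\le c_*$ and $b\ge r/c_*$. Then there are open sets $V\Subset U\Subset B(x_0,r)$ and a Lipschitz function $w$ on $\overline U\cap\overline\Omega$ such that*

*(i) $|w|\le1$, $|\nabla w|\le1/(c_*r)$ and $-\operatorname{div}A(b\nabla w)\ge c_*/r$ in $U\cap\Omega$;*

*(ii) $w\le-c_*$ on $\partial V\cap\overline\Omega$ and $w\ge c_*$ on $\partial U\cap\overline\Omega$;*

*(iii) $\int_\Gamma\widehat w\,d\sigma\ge c_*r^{n-1}$.*

Fix $v,M,\Lambda$ as in Theorem 2.3, and choose $\delta_0\le1/2$ with $c_*/\delta_0\ge\|a(\cdot,-M)\|_\infty$. We call a positive Lipschitz function $\zeta$ on $\overline\Omega$ a *gap of scale $\ell$* if $v+\zeta$ is a supersolution of (3.1) and
$$\Lambda+|\nabla\zeta|\le\zeta/\ell\quad\text{a.e. in }\Omega.\tag{4.1}$$

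**Proposition 4.2.** *There are $\rho,\vartheta\in(0,1)$, depending only on $\Omega$ and $G$, with the following property. If $\zeta$ is a gap of scale $\ell\le\delta_0$, there is a gap $\zeta'$ of scale $\rho\ell$ such that*
$$\zeta'=\zeta\ \text{in }\Omega_\ell,\qquad\zeta'\le2\zeta,\qquad\int_\Gamma\frac{d\sigma}{\zeta'}\le\vartheta\int_\Gamma\frac{d\sigma}\zeta.$$

*Proof.* Let $0<\eta\le c_*$ be a small number, to be fixed in terms of $\Omega$ and $c_*$, and put $r=\eta^2\ell$. Take a maximal family of disjoint balls $B_i=B(x_i,r)$ centered on $\Gamma$. The doubled balls $2B_i$ cover $\Gamma$. Write $Z=v+\zeta$ and $\zeta_i=\zeta(x_i)$.

By (4.1), $|\nabla\log\zeta|\le1/\ell$ and $\Lambda\ell\le\zeta_i$. Since $\Omega$ is Lipschitz, it follows that
$$|\zeta-\zeta_i|+|Z-Z(x_i)|\le C_0\eta^2\zeta_i\quad\text{in }2B_i\cap\overline\Omega,\tag{4.2}$$
with $C_0$ depending only on $\Omega$. Moreover $\eta\zeta_i\ge\eta\ell\ge r/c_*$. So Lemma 4.1 applies in $B_i$ with $b=\eta\zeta_i$, and gives $V_i,U_i,w_i$. Set
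$$Z_i=Z(x_i)+\eta\zeta_iw_i.$$
Since $Z_i\ge v(x_i)\ge-M$, property (i) and the choice of $\delta_0$ show that $Z_i$ is a supersolution in $U_i\cap\Omega$.

Define $Z'=Z_i$ in $V_i$, $Z'=\min\{Z,Z_i\}$ in $U_i\setminus V_i$, and $Z'=Z$ elsewhere. If $C_0\eta<c_*$, then (ii) and (4.2) give $Z_i<Z$ on $\partial V_i\cap\overline\Omega$ and $Z_i>Z$ on $\partial U_i\cap\overline\Omega$. Thus near each point $Z'$ equals one of $Z$, $Z_i$ and $\min\{Z,Z_i\}$. It is therefore a Lipschitz supersolution.

Let $\zeta'=Z'-v$. It equals $\zeta$ outside the balls, hence in $\Omega_\ell$. By (4.2),
$$|\zeta'-\zeta-\eta\zeta_i\widehat w_i|\le C_0\eta^2\zeta_i\quad\text{in }B_i\cap\overline\Omega.$$
For small $\eta$ we deduce that, in this set, $\zeta_i/2\le\zeta'\le2\zeta$ and
$$\frac1\zeta-\frac1{\zeta'}\ge\frac{\eta\widehat w_i-C\eta^2}{\zeta_i}.$$
We now use (iii) and the bound $\sigma(\Gamma\cap2B_i)\le Cr^{n-1}$. For $\eta$ small enough,
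$$\int_{\Gamma\cap B_i}\Big(\frac1\zeta-\frac1{\zeta'}\Big)d\sigma\ge\frac{c_*\eta\,r^{n-1}}{2\zeta_i}\ge c\,\eta\int_{\Gamma\cap2B_i}\frac{d\sigma}\zeta.$$
Fix such an $\eta$. Summing over $i$ gives the integral inequality with $\vartheta=1-c\eta$.

Finally, in $B_i\cap\Omega$ we have $\Lambda+|\nabla\zeta'|\le2\Lambda+|\nabla Z|+\eta\zeta_i/(c_*r)\le C\zeta'/(c_*\eta\ell)$. This is (4.1) at scale $\rho\ell$ for a suitable $\rho<1$. □

*Proof of Theorem 2.3.* The constant $\delta$ is a gap of scale $\delta/\Lambda$. Apply Proposition 4.2 $k$ times, where $k$ is the least integer with $\vartheta^k\le\delta^2$. We obtain a supersolution $Z=v+\zeta$ with $\zeta>0$ and
$$\zeta=\delta\ \text{in }\Omega_\delta,\qquad\int_\Gamma\frac{d\sigma}\zeta\le\sigma(\Gamma)\delta,\qquad|\nabla Z|\le\Lambda(2/\rho)^k\le\Lambda\delta^{-m},$$
where $m$ depends only on $\rho$ and $\vartheta$. The compact set $E^+=\{x\in\Gamma:\zeta(x)\le2M\}$ has measure at most $2M\sigma(\Gamma)\delta$.

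Outside $E^+$ we have $u\le v+2M\le Z$. Hence $u\le Z+\|u-v\|_{L^\infty(E^+)}$ a.e. on $\Gamma$. Lemma 3.1, or the comparison principle if $\varepsilon=0$, gives the required upper bound for $y_{\varepsilon,u}-v$. The same construction with subsolutions gives a set $E^-$ and the lower bound. We take $E=E^+\cup E^-$. □

## 5. LIMIT OF THE PENALIZED PROBLEMS

*Proof of Theorem 2.1.* All the states and functions $v$ below obey a fixed bound $M$, by (3.4).

(a) Let $\eta>0$ be small. By Lemma 3.4 there are Lipschitz controls $g,u'\in U_{ad}$ with $\|y_g-y\|_{L^2(\Omega)}\le\eta$ and $\|u'-u\|_{L^2(\Gamma)}\le\eta$. Let $v$ be given by Lemma 3.3 for $g$. Then $|v-y_g|\le\eta$ in $\Omega$.

Let $E$ be given by Theorem 2.3 with $\delta=\eta$. Since $E$ is compact, there is a Lipschitz function $0\le\chi\le1$ with $\chi=1$ on $E$ and $\int_\Gamma\chi\le C\eta$. The control $u^\eta=\chi g+(1-\chi)u'$ is Lipschitz and admissible. By (2.3) and the bound $|\Omega\setminus\Omega_\eta|\le C\eta$, there is $\varepsilon(\eta)>0$ such that
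$$\|u^\eta-u\|_{L^2(\Gamma)}+\|y_{\varepsilon,u^\eta}-y\|_{L^2(\Omega)}\le C\sqrt\eta\quad\text{for }0\le\varepsilon\le\varepsilon(\eta).$$
It remains to let $\eta$ tend to zero slowly enough with $\varepsilon$.

(b) For $u\in[\alpha,\beta]$ we have $u^2\ge u_0^2+(u-u_0)^2$. So, writing $J_0=J$, we have for $\varepsilon\ge0$
$$J_\varepsilon(u)\ge F(y_{\varepsilon,u})+\frac N2u_0^2\sigma(\Gamma)+\frac N2\|u-u_0\|_{L^2(\Gamma)}^2.\tag{5.1}$$
By Lemma 3.4 and (A3), $F$ attains its minimum on $Y$, and $F(y_{\varepsilon,u})\ge\min_YF-o(1)$ uniformly in $u\in U_{ad}$. On the other hand, apply (a) to $u_0$ and a minimizer of $F$. This shows that both $\inf(P)$ and $\limsup\min(P_\varepsilon)$ are at most $\min_YF+\frac N2u_0^2\sigma(\Gamma)$. All the claims now follow from (5.1) and Lemma 3.4.

(c) The first claim follows from (b) and (5.1). Let $u\in U_{ad}^0$ be continuous, $u\ne u_0$, and put $u'=u+\theta(u_0-u)$ with $0<\theta<1$. Then $\int_\Gamma u'^2<\int_\Gamma u^2$. Repeat the construction in (a) with $g=u$ and this $u'$. The resulting controls $u^\eta$ belong to $U_{ad}^0$ and satisfy $\|u^\eta-u\|_{L^\infty(\Gamma)}\le\theta(\beta-\alpha)$. As $\eta\to0$, we have $u^\eta\to u'$ and $y_{u^\eta}\to y_u$ in $L^2$. Hence $J(u^\eta)<J(u)$ for small $\eta$. Since $\theta$ is arbitrary, $u$ is not a local solution.

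(d) Since $a=0$, all the states take values in $[\alpha,\beta]$. In particular $y_{\varepsilon,u}\in Y$, and (5.1) gives the first inequality.

Assume that $0\in\Omega$ and let $\tau>0$ be small. Choose a Dirichlet state $y$ with $F(y)\le\min_YF+\tau$. The function $v(x)=y((1-\tau)x)/(1-\tau)$ solves (3.1). By the concavity of $d$, for $0<\theta\le\tau$ we have
$$d((1-\theta)x)\ge(1-\theta)d(x)+\theta d(0)\ge c\sqrt{\theta d(x)}.$$
Thus (3.2) gives $|\nabla v|\le C/\tau$ and
$$\|v-y\|_{L^1(\Omega)}\le C\tau+C\int_0^\tau\!\!\int_\Omega(\theta d(x))^{-1/2}dx\,d\theta\le C\sqrt\tau.$$

Let $E$ be given by Theorem 2.3 with $\delta=\tau$ and $\Lambda=C/\tau$. Put $u=\operatorname{Proj}_{[\alpha,\beta]}(v)$ on $E$ and $u=u_0$ elsewhere, so that $|u-v|\le C\tau$ on $E$. Choose $\tau$ by $\varepsilon=\tau^{1+(m+1)(p-1)}$. Then (2.3) gives $|y_{\varepsilon,u}-v|\le C\tau$ in $\Omega_\tau$. Hence $\|y_{\varepsilon,u}-y\|_{L^2(\Omega)}\le C\tau^{1/4}$ and $J_\varepsilon(u)\le\inf(P)+C\tau^{1/4}$. This is the second inequality.

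Finally, $\bar y_\varepsilon=y_{\varepsilon,\bar u_\varepsilon}$ minimizes the energy of (3.3). Comparing with the constant $u_0$, we get
$$\int_\Omega G(\nabla\bar y_\varepsilon)\,dx+\frac1{2\varepsilon}\|\bar y_\varepsilon-\bar u_\varepsilon\|_{L^2(\Gamma)}^2\le\frac1{2\varepsilon}\|\bar u_\varepsilon-u_0\|_{L^2(\Gamma)}^2.$$
If the right-hand side tends to zero along a sequence $\varepsilon\to0$, then $\bar y_\varepsilon\to u_0=y_{u_0}$. By (b), $u_0$ then solves (P). □

## 6. ASYMPTOTICALLY LINEAR EQUATIONS

We now assume $p=2$ and (2.2). The proof uses weighted test functions, as in the linear theory of $L^2$ boundary data [8].

**Proposition 6.1.** *Let $g_j,g_j'\in H^{1/2}(\Gamma)$ be bounded in $L^\infty(\Gamma)$, with $g_j-g_j'\rightharpoonup0$ in $L^2(\Gamma)$. Then $y_{g_j}-y_{g_j'}\to0$ in $L^2(\Omega)$.*

*Proof.* By (2.1), $Q$ is positive definite. After a linear change of variables we may take $Q=I$. Write $y_j,y_j'$ for the two states, and let $h_j$ be the harmonic extension of $g_j-g_j'$. In a Lipschitz domain harmonic measure is absolutely continuous with respect to $\sigma$ [9]. So $h_j\to0$ boundedly and in $C^1_{loc}(\Omega)$.

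Let $\varphi\in H_0^1(\Omega)\cap C(\overline\Omega)$ solve $-\Delta\varphi=1$. Comparison in balls gives $\varphi\ge d^2/(2n)$, so $|\{\varphi<t\}|\le Ct^{1/2}$. For $0\le f\in H^1(\Omega)\cap L^\infty(\Omega)$ we have $\int\nabla\varphi\cdot\nabla f\le\int f$, as one sees by testing with $f\min\{\varphi/s,1\}$ and letting $s\to0$. Therefore
$$\int_\Omega\varphi|\nabla h_j|^2=\frac12\int_\Omega\nabla\varphi\cdot\nabla\big(\|h_j\|_\infty^2-h_j^2\big)\le C.\tag{6.1}$$

The function $z=y_j-y_j'-h_j\in H_0^1(\Omega)$ is uniformly bounded and solves $-\operatorname{div}(\nabla z+B)+f=0$, where
$$B=A(\nabla y_j)-A(\nabla y_j')-\nabla(y_j-y_j'),\qquad f=a(x,y_j)-a(x,y_j').$$
By (A2), $fz\ge-C|h_j|$. A segment meets the ball $\{|\xi|\le R\}$ in length at most $2R$. Using this with $R=\varphi^{-1/8}$ and setting $\omega_*(s)=\omega(s^{-1/8})$, we obtain from (2.2)
$$|B|\le\omega_*(\varphi)\big(|\nabla z|+|\nabla h_j|\big)+C\varphi^{-1/8}.\tag{6.2}$$
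Moreover $e(t):=\big(\int_0^t\omega_*(s)^2\,ds/s\big)^{1/2}$ tends to zero with $t$.

Fix a small $t$ with $\omega_*(t)\le1/4$. Below, $o(1)$ refers to $j\to\infty$ with $t$ fixed. Put
$$\psi_s=\min\{\varphi,s\},\qquad X=\int_\Omega\psi_t|\nabla z|^2,\qquad k(s)=\int_{\{\varphi=s\}}z^2|\nabla\varphi|,\qquad\mu^2=\operatorname*{ess\,sup}_{0<s<t}k(s).$$
Since $\int_{\{\varphi=s\}}|\nabla\varphi|=|\{\varphi>s\}|$ for a.e. $s$, we have $\mu\le C$. Test the equation of $\varphi$ with $z^2\chi(\varphi)$, where $\chi$ approximates the indicator function of $[0,s]$. This gives
$$\int_{\{\varphi<s\}}z\nabla z\cdot\nabla\varphi\ge\tfrac12k(s)\quad\text{for a.e. }s.\tag{6.3}$$

On $\{\varphi<t\}$, inequality (6.2) yields
$$(\nabla z+B)\cdot\nabla z\ge\tfrac12|\nabla z|^2-C\big(\omega_*(\varphi)^2|\nabla h_j|^2+\varphi^{-1/4}\big).$$
On the compact set $\{\varphi\ge t\}$, (2.1) yields $(\nabla z+B)\cdot\nabla z\ge c|\nabla z|^2-C|\nabla h_j|^2$. Also $\int\varphi\,\omega_*(\varphi)^2|\nabla h_j|^2=o(1)$, by (6.1) and because $\omega_*(0+)=0$. We now test the equation of $z$ with $z\psi_s$ and use (6.3). Uniformly for a.e. $s<t$,
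$$c\int_\Omega\psi_s|\nabla z|^2+\tfrac12k(s)\le\int_{\{\varphi<t\}}|z||B||\nabla\varphi|+Ct^{5/4}+o(1).\tag{6.4}$$

We insert (6.2) in the last integral and estimate the three terms by the Cauchy–Schwarz inequality and the coarea formula. The term with $\nabla z$ is at most $\mu\,e(t)X^{1/2}$. The term with $\nabla h_j$ is $o(1)$, since by (6.1) its part over $\{\varphi<s'\}$ is at most $Ce(s')$ for every $s'<t$. The last term is at most
$$C|\{\varphi<t\}|^{1/2}\mu\Big(\int_0^ts^{-1/4}ds\Big)^{1/2}\le C\mu t^{5/8}.$$

Take the supremum over $s$ in (6.4). If $t$ is small enough, Young's inequality gives $X+\mu^2\le Ct^{5/4}+o(1)$. Consequently
$$\int_\Omega|\nabla(z\psi_t/t)|^2\le\frac{2(X+\mu^2)}t\le Ct^{1/4}+o(1).$$
By Poincaré's inequality and the bound on $|\{\varphi<t\}|$, we get $\limsup_j\|z\|_{L^2(\Omega)}^2\le Ct^{1/4}$. We conclude by letting $t\to0$. □

*Proof of Theorem 2.2.* Let $u\in U_{ad}$, and let $g_j\in H^{1/2}(\Gamma)$ be uniformly bounded with $g_j\rightharpoonup u$. By Proposition 6.1, $\{y_{g_j}\}$ is a Cauchy sequence in $L^2(\Omega)$ whose limit depends only on $u$. We call this limit $y_u$. A diagonal argument shows that the extension is weakly continuous, and it is unique because $U_{ad}^0$ is dense in $U_{ad}$. Hence (P) has a solution.

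Let $u_\varepsilon\rightharpoonup u$ in $U_{ad}$ and $y_\varepsilon=y_{\varepsilon,u_\varepsilon}$. Taking $\phi=y_\varepsilon$ in (3.3) gives $\|\nabla y_\varepsilon\|_{L^2(\Omega)}\le C\varepsilon^{-1/2}$. Then (3.3) gives $\int_\Gamma(y_\varepsilon-u_\varepsilon)\phi=O(\sqrt\varepsilon)$ for each Lipschitz $\phi$. So the traces of $y_\varepsilon$ are uniformly bounded and converge weakly to $u$. Since $y_\varepsilon$ is the Dirichlet state of its own trace, $y_\varepsilon\to y_u$.

If a subsequence of $\{\bar u_\varepsilon\}$ converges weakly to $\bar u$, it follows that for all $u\in U_{ad}$
$$J(\bar u)\le\liminf J_\varepsilon(\bar u_\varepsilon)\le\limsup J_\varepsilon(\bar u_\varepsilon)\le\lim J_\varepsilon(u)=J(u).$$
So $\bar u$ solves (P), and $u=\bar u$ gives the convergence of the values. Then $\|\bar u_\varepsilon\|_{L^2(\Gamma)}\to\|\bar u\|_{L^2(\Gamma)}$, and the convergence is strong. □

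## 7. AN EXAMPLE

Let $\Omega=(0,1)^2$, with coordinates $(s,t)$, and let $a=0$ and $[\alpha,\beta]=[0,1]$. Fix a smooth function $\chi$ with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Put $\Phi(\xi)=\xi_2|\xi|$ and
$$G(\xi)=\tfrac12|\xi|^2+\chi(|\xi|/R)\,(\log|\xi|)^{-1/2}\,\Phi(\xi).$$
For large $R$ we have $|D^2G-I|\le1/2$, so (A1) holds with $H=\frac12|\xi|^2$. If the exponent $-1/2$ were replaced by any smaller number, (2.2) would hold.

**Proposition 7.1.** *Let $R$ be large, and let $u\in U_{ad}$ be Lipschitz and supported in the side $t=0$. There are Lipschitz controls $u_j\in U_{ad}$ with $u_j\to u$ in $L^2(\Gamma)$ and $y_{u_j}\to0$ in $L^2(\Omega)$. In particular the state map is not continuous from $L^2(\Gamma)$ into $L^2(\Omega)$.*

*Proof.* The function $W(\theta,\tau)=e^{-\tau}\cos\theta$ is harmonic, and $\nabla\Phi(\nabla W)=e^{-\tau}(\sin\theta\cos\theta,\,1+\cos^2\theta)$. Taking the divergence, we find
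$$D^2\Phi(\nabla W):D^2W=e^{-\tau}(\cos^2\theta-2)\le-e^{-\tau}.\tag{7.1}$$
For a large integer $q$ put $\lambda_k=q^k$, $\tau_k=\lambda_kt$ and $\omega_k=(\log\lambda_k)^{-1/2}$. Given $\delta>0$, define
$$Z=\delta e^S,\qquad S=\eta\sum_{k=K}^{K^2}\omega_k\big(W(\lambda_ks,\tau_k)+\omega_kb(\tau_k)\big).$$
We choose the function $b$, then $\eta>0$, then $q$, and finally let $K\to\infty$.

Let $\widetilde G(t,\xi)$ be obtained from $G$ by multiplying its second term by $\chi(t^{1/4}|\xi|)$. Set $\mathcal M=D_\xi^2\widetilde G(t,\nabla Z)$. For large $R$ we have $|\mathcal M-I|\le\min\{\frac12,\,C(\log(2/t))^{-1/2}\}$. Since $\log\lambda_k\le C(1+\tau_k)\log(2/t)$, there is $C_1$, independent of the later choices, such that
$$|(\mathcal M-I):D^2W(\lambda_ks,\tau_k)|\le C_1\omega_ke^{-\tau_k/2}.\tag{7.2}$$
Define $b$ by $b(\infty)=b'(\infty)=0$ and
$$b''=\tfrac18e^{-\tau}\ \text{on }[1/T,T],\qquad b''=-2(C_1+1)e^{-\tau/2}\ \text{elsewhere}.$$
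We fix $T$ so large that $b(0)=\int_0^\infty\tau b''\,d\tau>0$.

Suppose that $\tau_k\in[1/T,T]$ for some $K\le k\le K^2$. Then $\nabla S/(\eta\omega_k\lambda_k)$ differs from $\nabla W(\lambda_ks,\tau_k)$ by at most
$$C\Big(\omega_k+q^{-1}+\sum_{i\ge1}q^ie^{-q^i/(2T)}\Big),$$
while $|\nabla W|\ge e^{-T}$. Also $|S|\le C\sqrt k$. For large $q$ we thus have $\log|\nabla Z|=\log\lambda_k+O(\sqrt k)$, so both cutoffs equal $1$ when $K$ is large. Since $D^2\Phi$ is homogeneous of degree zero, $\omega_k^{-1}(\mathcal M-I)$ is as close as we wish to $D^2\Phi(\nabla W)$ if $q$, and then $K$, are large. By (7.1),
$$(\mathcal M-I):D^2W(\lambda_ks,\tau_k)\le-\tfrac12\omega_ke^{-\tau_k}\quad\text{if }\tau_k\in[1/T,T].\tag{7.3}$$

Put $x_k=\omega_k\lambda_ke^{-\tau_k/2}$. From (7.2), (7.3), the definition of $b$ and $\frac12\le\mathcal M_{22}\le\frac32$, we get
$$\mathcal M:D^2S\le-\frac\eta4\sum_kx_k^2,\qquad|\nabla S|\le C\eta\sum_kx_k.$$
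For large $q$, the ratio $x_{k+1}/x_k$ is at least $2$ if $\tau_k\le1/q$, and at most $1/2$ if $\tau_k\ge1$. Hence $\sum x_k\le C\max x_k$ with an absolute constant. So for a small $\eta$, independent of $q$ and $K$,
$$\mathcal M:D^2Z=Z\,(\mathcal M:D^2S+\mathcal M\nabla S\cdot\nabla S)\le0.$$

Let $\widetilde A=\nabla_\xi\widetilde G$. We have $|A-\widetilde A|+t|\partial_t\widetilde A|\le Ct^{-1/4}$, and both terms vanish for $|\xi|\le R$. On $\{t\ge t_K\}$, where $t_K=\lambda_K^{-1/2}$, the functions $S$ and $\nabla S$ tend to zero uniformly. Therefore, for large $K$ and $0\le\phi\in H_0^1(\Omega)$, Hardy's inequality gives
$$-\int_\Omega A(\nabla Z)\cdot\nabla\phi\le C\int_{\{t<t_K\}}t^{-1/4}\Big(|\nabla\phi|+\frac\phi t\Big)\le Ct_K^{1/4}\|\nabla\phi\|_{L^2(\Omega)}.$$
Put $u_K=\min\{u,Z\}$ on $\Gamma$ and $\phi=(y_{u_K}-Z)^+$. By the strong monotonicity of $A$, $\phi\to0$ in $H_0^1(\Omega)$. Since $0\le y_{u_K}\le1$ and $Z\to\delta$ in $\Omega$, we get $\limsup\|y_{u_K}\|_{L^2(\Omega)}\le\delta$.

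On $t=0$ we have $S=\eta b(0)\Sigma_K+\eta\sum\omega_k\cos\lambda_ks$, where $\Sigma_K=\sum\omega_k^2\to\infty$. By orthogonality, the trigonometric sum has $L^2$ norm $O(\Sigma_K^{1/2})$. So $Z\to\infty$ in measure on this side, and $u_K\to u$ in $L^2(\Gamma)$. A diagonal argument as $\delta\to0$ ends the proof. □

## APPENDIX A: BOUNDARY LAYERS

We assume that $H$ is not a quadratic form. In Sections A.1 and A.2, solutions and supersolutions refer to the equation $-\operatorname{div}\nabla H(\nabla w)=0$. Its solutions are preserved by translations, by dilations and by the maps $w\mapsto cw+c'$ with $c,c'\in\mathbb R$. Positive solutions satisfy Harnack's inequality ([11], Chap. 6).

### A.1. A periodic layer

Fix a unit vector $e$. For a unit vector $e'\perp e$ put
$$h(\xi_1,\xi_2)=H(\xi_1e'+\xi_2e),\qquad D=\det D^2h.$$
For functions of $(s,t)=(x\cdot e',x\cdot e)$ the equation becomes $-\operatorname{div}\nabla h(\nabla w)=0$. The function $D$ is positive, even and homogeneous of degree $2(p-2)$.

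**Lemma A.1.** *If $p\ne2$, then $\partial_2D(0,\xi_2)\ne0$ for all $\xi_2\ne0$. If $p=2$, then $e'$ can be chosen so that $\partial_2D\not\equiv0$.*

*Proof.* The first claim is Euler's identity. Let $p=2$ and $\partial_2D\equiv0$. Then $D(1,\xi_2)=\lim_{r\to\infty}D(1,r)=D(0,1)$, so $D$ is constant. Write $h=\frac12r^2f(\theta)$ in polar coordinates. Then $D=f^2+\frac12ff''-\frac14f'^2$, whose derivative is $\frac12f(f'''+4f')$. Hence $f'''+4f'=0$, and $h$ is a quadratic form. If this happened for every $e'$, we would have $H(\xi)=\frac12D^2H(e)\xi\cdot\xi$ on every plane containing $e$, hence on $\mathbb R^n$. □

**Lemma A.2.** *There is a bounded Lipschitz supersolution $P(s,t)$ on $\{t\ge0\}$, $2\pi$-periodic in $s$, which is a solution for large $t$ and satisfies*
$$P\to0\ \text{uniformly as }t\to\infty,\qquad\int_0^{2\pi}P(s,0)\,ds>0.$$

*Proof. Step 1: a background solution.* Solve the periodic problem in $0<t<T$ with data $\cos s$ at $t=0$ and $0$ at $t=T$, and let $T\to\infty$ along a subsequence. By (R1) and (R2) we obtain a bounded periodic solution $v$ with $v(s,0)=\cos s$.

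Subtract a constant so that $\liminf_{t\to\infty}\min_sv=0$. For $\eta>0$, the function $v+\eta$ is positive for large $t$. By Harnack's inequality it is at most $C\eta$ on a sequence of lines $t=t_j\to\infty$, and by comparison also between them. Thus $v\to0$ uniformly.

If the mean of $v(\cdot,t_0)$ is nonzero for some $t_0>0$, one of the functions $\pm v(s,t+t_0)$ will do. So suppose that all these means vanish. We claim that at some point $(s_0,t_0)$ with $t_0>0$, the vector $\xi=\nabla v(s_0,t_0)$ satisfies $\xi\ne0$ and $\partial_2D(\xi)\ne0$.

Let $p\ne2$. The function $t\mapsto\max_sv(s,t)$ is locally Lipschitz, is positive for small $t$, and tends to zero. So it has a nonzero derivative at some $t_0$. At a maximum point of $v(\cdot,t_0)$ the gradient is then vertical and nonzero, and Lemma A.1 applies.

Let $p=2$. Then $v\in W^{2,2}_{loc}$ solves a uniformly elliptic equation in nondivergence form. So $v_s-iv_t$ is quasiregular, and its zeros are isolated [3]. Choose a line $t=t_0$ containing no zero. On this line $\nabla v$ has mean zero, so each component of $\nabla v$ vanishes somewhere. Thus $\nabla v$ is somewhere parallel to any prescribed vector, and Lemma A.1 gives the claim.

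Since $\partial_2D$ is odd, we may assume $\partial_2D(\xi)>0$ after replacing $v$ by $-v$. We translate $(s_0,t_0)$ to the origin. Then $v(\cdot,0)$ has mean zero, and $v$ is smooth near the origin by Schauder theory.

*Step 2: a second order expansion.* Expansions around a linear function are used for a different purpose in [15]. Let $h_{ij}$ and $h_{ijl}$ denote derivatives of $h$ at $\xi$, with summation over repeated indices. Put
$$\mu=\sqrt{D(\xi)}/h_{22},\qquad z=(i,\,-\mu-ih_{12}/h_{22})\in\mathbb C^2,\qquad W_1(X)=\operatorname{Re}e^{z\cdot X}.$$
Then $h_{ij}z_iz_j=0$, and $\operatorname{Re}(z\otimes\bar z)$ is the cofactor matrix of $D^2h(\xi)$ divided by $h_{22}$. It follows that $h_{ij}\partial_{ij}W_1=0$ and, for some $c\in\mathbb C$,
$$h_{ijl}\,\partial_lW_1\,\partial_{ij}W_1=\tfrac12\partial_l\big(h_{ijl}\,\partial_iW_1\,\partial_jW_1\big)=-\frac{\mu\,\partial_2D(\xi)}{2h_{22}}e^{-2\mu X_2}+\operatorname{Re}\big(ce^{2z\cdot X}\big).$$
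We also have $h_{ij}\partial_{ij}(X_2e^{2z\cdot X})=-4\sqrt{D(\xi)}\,e^{2z\cdot X}$. So the expression above equals $-h_{ij}\partial_{ij}W_2$, where, for a suitable $c'\in\mathbb C$,
$$W_2=be^{-2\mu X_2}+X_2\operatorname{Re}\big(c'e^{2z\cdot X}\big),\qquad b=\frac{\partial_2D(\xi)}{8\mu h_{22}^2}>0.$$

For a parameter $\chi\in[0,1]$ set
$$W^\chi=\delta\chi W_1+\delta^2\chi^2W_2-f(X_2),\qquad f(X_2)=\tfrac b4\delta^2e^{-\mu X_2/2}.$$
By Taylor's formula, uniformly in $\chi$ and in $X_2\ge0$,
$$D^2h(\xi+\nabla W^\chi):D^2W^\chi=-\tfrac14\mu^2h_{22}f(X_2)+O(\delta^3e^{-\mu X_2}).\tag{A.1}$$
Fix $\delta>0$ so small that this is negative, $|\nabla W^\chi|\le|\xi|/2$ and $f<1$. Choose $T_1>0$ such that $|W^\chi+f|\le f/4$ for $X_2\ge T_1$. Put $c_0=f(T_1)/2$, and choose $T_2>T_1$ with $\frac54f(T_2)<c_0$.

*Step 3: gluing.* Let $0<r<1$. Let $0\le\chi(s)\le1$ be smooth, equal to $1$ on $[-r,r]$ and supported in $[-2r,2r]$. Let $\psi(s)\ge0$ be smooth, equal to $0$ on $[-2r,2r]$ and to $1$ at $\pm3r$. Consider the rectangles
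$$R_1=\{|s|<2r,\ 0\le\lambda t<T_1\},\qquad R_2=\{|s|<3r,\ 0\le\lambda t<T_2\},$$
and on $\overline{R_2}$ the function
$$w=v+\lambda^{-1}\big(W^{\chi(s)}(\lambda s,\lambda t)+c_0+\psi(s)\big).$$
There we have $\nabla w=\xi+\nabla W^\chi+O(r)+O_r(\lambda^{-1})$ and $\lambda^{-1}D^2w=D^2W^\chi+O_r(\lambda^{-1})$. By (A.1), $w$ is a supersolution if $r$ is fixed small enough and $\lambda$ is large.

Our choices give $w<v$ on the top and the sides of $R_1$, and $w>v$ on the top and the sides of $R_2$. Define $P=w$ in $R_1$ and $P=\min\{v,w\}$ in $R_2\setminus R_1$. Repeat this periodically, and put $P=v$ elsewhere. Then $P$ is a Lipschitz supersolution. On $t=0$, $|s|\le3r$, we have $\lambda(P-v)\ge W^{\chi(s)}(\lambda s,0)$. Therefore
$$\lambda\int_{-\pi}^\pi P(s,0)\,ds\ge\int_{-3r}^{3r}\Big(\delta\chi\cos\lambda s+b\delta^2\big(\chi^2-\tfrac14\big)\Big)ds\ge\frac{b\delta^2r}2-o(1)$$
as $\lambda\to\infty$. The mean is positive for large $\lambda$. □

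### A.2. Localization in a half-space

Write $x=(x',t)$ with $x'\in e^\perp$, and regard $P$ as a function of $x$. After subtracting a small positive constant and multiplying by a positive number, we may assume that $|P|\le1$, that $P(\cdot,0)$ has mean $\overline P>0$, and that $P(\cdot,T)\le-2\eta$ for some $T>0$ and $0<\eta<1/2$.

**Lemma A.3.** *There is $R_0>T$ with the following property. Let $w\le1$ be a solution in the upper half-ball of center $(x',0)$ and radius $R_0$, continuous on its closure. If $w\le P$ on the flat part, then $w(x',t)\le P(x',t)+\eta$ for $0\le t\le T$. The same holds with the constant $-1$ in place of $P$.*

*Proof.* For an integer $k\ge2$, let $w_k$ be the solution in the upper half-ball of center $0$ and radius $k$ with Dirichlet datum $P+(1-P)(|x|-k+1)^+$. By comparison, the sequence $\{w_k\}$ decreases. By (R1) and (R2) it converges, locally uniformly in $\{t\ge0\}$, to a solution $w_\infty$ equal to $P$ on $t=0$.

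Again by comparison, $w_\infty$ is the largest solution that is continuous up to the boundary, at most $1$, and at most $P$ on $t=0$. It is therefore invariant under the horizontal translations that preserve $P$. So it is a function of $(s,t)$, periodic in $s$.

For large $t$, the rescaled estimate (R1) gives $|\nabla w_\infty|+|\nabla P|\le C/t$. Let $\theta>0$ and $\phi=(w_\infty-P-\theta)^+$, which vanishes near $t=0$. Let $\chi\ge0$ be a cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Testing over one period with $\phi\chi(t/\tau)$, we obtain
$$\int\chi(t/\tau)\big(\nabla h(\nabla w_\infty)-\nabla h(\nabla P)\big)\cdot\nabla\phi\le C\tau^{1-p}.$$
Letting $\tau\to\infty$ gives $\phi=0$. Thus $w_\infty\le P$.

Choose $k>T+\pi$ such that $w_k\le P+\eta$ for $|x'|\le\pi$, $0\le t\le T$, and take $R_0\ge k+\pi$. After a translation preserving $P$, we may assume that the center in the statement satisfies $|x'|\le\pi$. Then $w\le w_k$ by comparison. The proof for the constant $-1$ is the same. □

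**Lemma A.4.** *For each unit vector $e$ there are bounded open sets $V\Subset U$ and a solution $w$ in a neighborhood of $\overline U\cap\{t\ge0\}$ such that $|w|\le1/2$ and*
$$w<0\ \text{on }\partial V\cap\{t\ge0\},\qquad w>0\ \text{on }\partial U\cap\{t\ge0\},\qquad\int_{\{t=0\}}\widehat w\,dx'>0.$$

*Proof.* For large $R$ take
$$V=\{|x'|<R+R_0,\ |t|<T\},\qquad U=\{|x'|<R+2R_0+1,\ |t|<R_0\}.$$
Let $w$ be the solution in $U\cap\{t>0\}$ with a Lipschitz datum $g$, $|g|\le1$, chosen as follows. On $\partial U\cap\{t\ge0\}$ we take $g=1$. On $t=0$ we take $g=P$ for $|x'|\le R-1$, $g\le P$ for $|x'|\le R$, and $g=-1$ for $R\le|x'|\le R+2R_0$.

Lemma A.3 gives $w\le-\eta$ on the top of $V$ and $w\le-1+\eta$ on the upper half of its side. Moreover
$$\int_{\{t=0\}}\widehat w\,dx'=\overline P\,|\{|x'|<R\}|+O(R^{n-2}),$$
which is positive for large $R$. By continuity, these strict inequalities persist if we shrink $U$ slightly and then replace $w$ by $\frac12w(\cdot+\theta e)$ with $\theta>0$ small. □

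### A.3. Lipschitz boundaries

*Proof of Lemma 4.1.* Suppose that for each $c_*=1/j$ the statement fails for some $x_j\in\Gamma$, $r_j\le1/j$ and $b_j$ with $t_j:=b_j/r_j\ge j$. Put $\Omega_j=(\Omega-x_j)/r_j$. Along a subsequence, and in fixed orthonormal coordinates,
$$\Omega_j\cap B(0,1)=\{x_n>\phi_j(x')\}\cap B(0,1),$$
where the $\phi_j$ are uniformly Lipschitz and vanish at $0$. We may assume that $\phi_j\to\phi$ uniformly and that $(1+|\nabla\phi_j|^2)^{1/2}$ converges weakly* in $L^\infty$ to a function $\Theta\ge1$.

Choose $x^*=(z,\phi(z))\in B(0,1/2)$ such that $\phi$ is differentiable at $z$ and $z$ is a Lebesgue point of $\Theta$. Let $e$ be the upward unit normal to the graph at $x^*$, and let $V,U,w$ be given by Lemma A.4. Put
$$w^\rho(x)=w\big((x-x^*)/\rho\big),\qquad V^\rho=x^*+\rho V,\qquad U^\rho=x^*+\rho U,\qquad\mathcal K=\overline{U^\rho}\cap\{x_n\ge\phi(x')\}.$$
For small $\rho$ we have $U^\rho\Subset B(0,1)$. By the differentiability of $\phi$ at $z$, the function $w^\rho$ is then a solution near $\mathcal K$, negative on $\partial V^\rho\cap\mathcal K$ and positive on $\partial U^\rho\cap\mathcal K$. In particular $\widehat{w^\rho}$ is continuous near $\mathcal K$. Moreover, as $\rho\to0$,
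$$\rho^{1-n}\int\widehat{w^\rho}(x',\phi(x'))\,\Theta(x')\,dx'\to\frac{\Theta(z)}{\sqrt{1+|\nabla\phi(z)|^2}}\int_{e^\perp}\widehat w>0.\tag{A.2}$$
We fix a small $\rho$ for which the left-hand side is positive.

Let $O\supset\mathcal K$ be an open set compactly contained in the region where $w^\rho$ is a solution. Let $w_j$ solve
$$-\operatorname{div}A_{t_j}(\nabla w_j)=1/j\ \text{in }O,\qquad w_j-w^\rho\in W_0^{1,p}(O).$$
These functions are bounded in $W^{1,p}(O)$, and in $L^\infty(O)$ by the barrier of Lemma 3.2. By (R1) they are relatively compact in $C^1_{loc}(O)$. Since $A_{t_j}\to\nabla H$ locally uniformly, every limit point solves the same Dirichlet problem as $w^\rho$. Hence $w_j\to w^\rho$ in $C^1_{loc}(O)$.

The sets $\overline{U^\rho}\cap\overline{\Omega_j}$ eventually lie in any given neighborhood of $\mathcal K$. So there is $c>0$ such that, for large $j$, we have on these sets $|w_j|\le1$ and $|\nabla w_j|\le1/c$, with $w_j\le-c$ on $\partial V^\rho$ and $w_j\ge c$ on $\partial U^\rho$. Also $\widehat{w_j}(x',\phi_j(x'))$ converges uniformly to $\widehat{w^\rho}(x',\phi(x'))$. By (A.2), after decreasing $c$, we get $\int_{\partial\Omega_j}\widehat{w_j}\,d\sigma\ge c$.

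Finally, the function $\widetilde w_j(x)=w_j((x-x_j)/r_j)$ satisfies
$$-\operatorname{div}A(b_j\nabla\widetilde w_j)=\frac{t_j^{p-1}}{jr_j}\ge\frac1{jr_j}.$$
With the sets $x_j+r_jV^\rho$ and $x_j+r_jU^\rho$, it therefore has properties (i)–(iii) for $c_*=1/j$ when $j$ is large. This contradicts the choice of $x_j,r_j,b_j$. □
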